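# The price of monotone distributed routing in recovery from overload

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotone distributed routing stabilizes a single-commodity dynamical flow network whenever the inflows strictly satisfy the cut capacity constraints. We ask how quickly it can remove the backlog left by an overload, and compare it with centralized control as the backlog grows large. On every network with $m$ links of finite flow capacity, infinite buffers, and constant strictly feasible inflows, we construct a strongly monotone distributed policy whose recovery time is asymptotically within a factor $1+\ln m$ of the optimum, and whose total delay is within a factor $4$. The policy depends on the network and the inflows, but not on the backlog. Conversely, there are acyclic networks on which every monotone distributed policy loses a factor $\ln m-O(\ln\ln m)$ in recovery time, and others on which it loses a factor arbitrarily close to $4$ in delay. For the delay of order $p>0$, the exact worst-case factor is $(p+1)^{p+1}$, and one policy guarantees all these factors at once.

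## I. Introduction

An accident or a surge in demand can leave a network with a large backlog. Once normal conditions return, stability says that the backlog will disappear, but not how long this will take.

We study this question for the dynamical flow networks of Como, Lovisari, and Savla [1]. In their model, each link chooses its outflows as static, monotone functions of its own density and of the densities immediately downstream. They show that these restrictions cost nothing in throughput or resilience. Their concluding section proposes optimizing secondary objectives, such as steady-state delay. We consider transient performance instead: *how close to the fastest recovery can the best policy in this class come?*

We determine the worst-case answer for infinite buffers, constant strictly feasible inflows, and large backlogs. It is a factor $(1+o(1))\ln m$ in recovery time on networks with $m$ links, and exactly $4$ in total delay over all networks. The lower bounds hold even for policies designed with full knowledge of the network and the inflows.

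The upper bounds come from a policy that never appreciably increases a large density, and yet drains the congested links at the capacity of a set containing them. A priority structure makes the recovery bound independent of the capacities. The lower bounds come from a dichotomy. Either many links push flow into congested successors, and some backlog is led into a bottleneck, or there is a long path on which every link waits for the next.

Delay-optimal centralized routing to a single destination goes back to Hajek and Ogier [2]. The results of [1], like those on back-pressure [3] and those surveyed in [4], concern stability, throughput, and resilience. Jafari and Savla [5] give conditions under which one-hop feedback is optimal, for instance for suitable linear costs on networks with given split ratios and no merges. Approximation guarantees for clearing time are known in other models, including link scheduling [6] and packet routing with local tables on undirected graphs [7]. For oblivious routing, which uses no feedback, the loss in congestion on directed single-sink networks can be polynomial [8]. We know of no earlier worst-case bound of our kind, upper or lower, for the policies of [1].

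Our constants are those of the greedy algorithm for set cover [9], min-sum set cover [10], and its $l_p$ version [11], [12]. The last step of each upper bound is a continuous-time form of those analyses. We also borrow lexicographically optimal flows from [13] and the idea of sublinear safety stocks from [14]. Our Lyapunov function is inspired by the bounds on subset loads in [15], and one case of the lower bound resembles the pigeonhole arguments for oblivious routing [8]. What is new is that monotone local feedback can realize the greedy guarantees on arbitrary networks, and that it cannot improve on them.

Sec. II illustrates the difficulty, and Sec. III sets up the model. The results are stated in Sec. IV and proved in Sec. V. Sec. VI lists some open questions.

Throughout, $\|\cdot\|$ is the $l_1$ norm, $z^+=\max\{z,0\}$, and $z(\mathcal K)=\sum_{j\in\mathcal K}z_j$ for a vector $z$ and an index set $\mathcal K$.

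## II. A motivating example

Let an inflow of $1/2$ enter link 1, of capacity $6$. This link feeds two parallel links 2 and 3, of capacities $1$ and $\epsilon\le 1/2$, which end at the destination. Under the logit policy of [1, Example 1], link $j\in\{2,3\}$ discharges at rate $C_j(1-e^{-\rho_j})$ and receives
$$
f_{1\to j}=6(1-e^{-\rho_1})\frac{e^{-\rho_j}}{e^{-\rho_1}+e^{-\rho_2}+e^{-\rho_3}} .
$$
Start from $\rho=(N,0,0)$ with $N\ge 9$. A controller that avoids link 3 empties the network in time $2N$.

Under the logit policy, $\rho_2\le\rho_3$ and $\|\rho(t)\|\ge N-t$ at all times. If $\rho_1>\rho_3$ held throughout $[0,N/2]$, then $\rho_1\ge N/6$ on this interval. Link 1 would then discharge at rate at least $3$, making $\rho_1(N/2)$ negative. Hence, at some time in $[0,N/2]$, the density $\rho_3$ is the largest of the three and is at least $N/6$. Removing it takes time at least $N/(6\epsilon)$. A throughput-optimal policy can thus be slower than necessary by an arbitrary factor, even on three links.

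The obvious remedy is to send nothing into a congested link, but this also has a cost. Take a line with capacities $1,2,\dots,m$, negligible inflow, and density $N$ on each link. Forwarding at full capacity clears it in time $N$. If each link waits for its successor to empty, the time is $N(1+\frac12+\dots+\frac1m)$.

We will see that the first loss can always be avoided, while on some networks a loss of the second size is unavoidable.

## III. Dynamical flow networks and their recovery

A network is a directed multigraph $\mathcal G=(\mathcal V,\mathcal E,C)$ without self-loops, with $m=|\mathcal E|$ links of capacities $C_e>0$. Nodes with no outgoing link are *destinations*. Every other node $v$ has a constant inflow $\lambda_v\ge0$, and is an *origin* if $\lambda_v>0$. A *cut* is a nonempty set $\mathcal U$ of non-destination nodes, and $C_{\mathcal U}$ is the total capacity of the links leaving it.

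**Assumption 1.** Flow capacities are finite and buffers are infinite. Every node is reachable from an origin and can reach a destination. Every cut satisfies $\lambda(\mathcal U)<C_{\mathcal U}$.

Represent the inflow at an origin $v$ by a virtual link with head $v$ and capacity $\lambda_v$. Let $\hat{\mathcal E}$ be the set of real and virtual links. The symbol $0$ denotes the outside world, with $\rho_0\equiv0$. For $e\in\hat{\mathcal E}$, let $\mathcal E_e^+$ be the set of links leaving the head of $e$, or $\{0\}$ if that head is a destination. Put $\mathcal E_e=\mathcal E_e^+\cup\{e\}$ for real $e$, and $\mathcal E_e=\mathcal E_e^+$ for virtual $e$.

**Definition 1** ([1]). A *distributed routing policy* is a family of nonnegative Lipschitz functions $f_{e\to j}$, for $e\in\hat{\mathcal E}$ and $j\in\mathcal E_e^+$, of the local densities $(\rho_k)_{k\in\mathcal E_e}$, with the following properties.

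- The outflow $f_e^{\rm out}=\sum_jf_{e\to j}$ equals $C_e$ for virtual $e$. For real $e$, it is at most $C_e$ and vanishes when $\rho_e=0$.
- The functions extend continuously to the points where some, but not all, local densities are infinite. There, $\rho_e=\infty$ implies $f_e^{\rm out}=C_e$, and $\rho_j=\infty$ implies $f_{e\to j}=0$.

The policy is *monotone* if, almost everywhere and for all real links $k\in\mathcal E_e$,
$$
\frac{\partial f_{e\to j}}{\partial\rho_k}\ge0\quad(k\ne j),\qquad \frac{\partial f^{\rm out}_{e}}{\partial\rho_k}\le0\quad(k\ne e). \tag{1}
$$
It is *strongly monotone* if these inequalities are strict, apart from the second one at virtual links, whose outflow is constant.

By (1), $f_{e\to j}$ is nonincreasing in $\rho_j$. The densities evolve according to
$$
\dot\rho_j=\sum_{e:\,j\in\mathcal E_e^+}f_{e\to j}-f_j^{\rm out},\qquad \rho(0)=\rho^\circ\in\mathbb R_+^{\mathcal E}. \tag{2}
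$$

To describe centralized control, call $x=(x_{ej})_{e\in\hat{\mathcal E},\,j\in\mathcal E_e}$ an *allocation* if $x\ge0$ and $\sum_jx_{ej}=C_e$ for every $e$. Here $x_{ej}$ is the flow from $e$ to $j\neq e$, and $x_{ee}$ is unused capacity. Link $j\in\mathcal E$ then drains at the net rate
$$
w_j(x)=C_j-\sum_{e:\,j\in\mathcal E_e}x_{ej}.
$$
A *control* is a measurable family of allocations $x(t)$ for which the solution of $\dot\rho=-w(x(t))$, $\rho(0)=\rho^\circ$, remains nonnegative. Let $T^*(\rho^\circ)$ be the infimum, over controls, of the time needed to reach $\rho=0$. For $p>0$, let $J_p^*(\rho^\circ)$ be the infimum of the *delay of order $p$*,
$$
\int_0^\infty pt^{p-1}\|\rho(t)\|\,dt .
$$
For $p=1$ this is the total delay. Larger values of $p$ put more weight on mass that is removed late.

A feedback policy has nonzero densities at equilibrium, so we stop its clock when the backlog has fallen to a fixed level.

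**Definition 2.** For the solution of (2) and $b>0$, put
$$
T_b(\rho^\circ)=\inf\{t\ge 0:\|\rho(t)\|\le b\},\qquad J_{p,b}(\rho^\circ)=\int_0^{T_b}pt^{p-1}\|\rho(t)\|\,dt .
$$
The *recovery ratio* and the *delay ratios* of $f$ are
$$
R(f)=\inf_{b>0}\limsup_{\|\rho^\circ\|\to\infty}\frac{T_b(\rho^\circ)}{T^*(\rho^\circ)},\qquad
R_p(f)=\inf_{b>0}\limsup_{\|\rho^\circ\|\to\infty}\frac{J_{p,b}(\rho^\circ)}{J_p^*(\rho^\circ)} .
$$

Under a monotone policy, recovery is permanent. If $\rho^*$ is an equilibrium, the $l_1$-contraction principle [1, Lemma 2] gives $\|\rho(t)\|\le b+2\|\rho^*\|$ for all $t\ge T_b$.

## IV. Main results

**Theorem 1.** *Let a network with $m$ links and its inflows satisfy Assumption 1. Then there is a strongly monotone distributed routing policy $f$ such that*
$$
R(f)\le1+\ln m,\qquad R_p(f)\le(p+1)^{p+1}\quad\text{for every }p>0 .
$$
*In particular, $R_1(f)\le4$.*

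**Theorem 2.** *Among acyclic networks with one origin and one destination that satisfy Assumption 1, the following exist.*

*(i) For every sufficiently large $m$, a network with $m$ links on which every monotone distributed routing policy has $R(f)\ge\ln m-K\ln\ln m$. Here $K$ is an absolute constant.*

*(ii) For every $p>0$ and $\bar R<(p+1)^{p+1}$, a network on which every monotone distributed routing policy has $R_p(f)\ge \bar R$.*

### A. A policy achieving the upper bounds

For $\mathcal K\subseteq\mathcal E$, define the *draining capacity*
$$
g(\mathcal K)=C(\mathcal K)-\sum_{e\in\hat{\mathcal E}:\,\mathcal E_e\subseteq\mathcal K}C_e .
$$
Every allocation satisfies
$$
\sum_{j\in\mathcal K}w_j(x)=g(\mathcal K)-\sum_{e:\,\mathcal E_e\not\subseteq\mathcal K}\ \sum_{j\in\mathcal K\cap\mathcal E_e}x_{ej}\ \le\ g(\mathcal K). \tag{3}
$$

We have $g(\mathcal K)>0$ for $\mathcal K\ne\emptyset$. Indeed, let $\mathcal U$ consist of the non-destination nodes whose outgoing links all lie in $\mathcal K$. If $\mathcal U$ is empty, then $g(\mathcal K)=C(\mathcal K)$. Otherwise $g(\mathcal K)\ge C_{\mathcal U}-\lambda(\mathcal U)$.

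Put $r_j=\min\{g(\mathcal K):j\in\mathcal K\}$, and number the links $1,\dots,m$ so that $0<r_1\le\dots\le r_m$.

**Proposition 1.** *Under Assumption 1, there are an allocation $\bar x$ with $w(\bar x)\ge0$ and sets $\mathcal K_1\subseteq\dots\subseteq\mathcal K_m=\mathcal E$ such that, for every $k$,*

*(i) $k\in\mathcal K_k$ and $g(\mathcal K_k)\le kr_k$;*

*(ii) if $i\in\mathcal K_k$ and $\bar x_{ei}>0$, then $\mathcal E_e\subseteq\mathcal K_k$.*

Let $\alpha_1=1/2$ and $\alpha_{k+1}=(\alpha_k/2)^{m+1}$. For $i\in\mathcal E$, put
$$
k(i)=\min\{k:i\in\mathcal K_k\},\qquad \psi_i(z)=(1+z)^{\alpha_{k(i)}}-1,
$$
and let $\psi_0\equiv0$. For $i,j\in\mathcal E_e$, define
$$
\gamma_{ij}=\begin{cases}\exp(-\psi_i(\rho_i)),&j=i,\\ \exp(-\rho_j),&j\ne i,\end{cases}
\qquad P^e_{ij}=\frac{\gamma_{ij}}{\sum_{l\in\mathcal E_e}\gamma_{il}} .
$$
The policy of Theorem 1 is
$$
f_{e\to j}=h_e\,x_{ej}(\rho),\qquad x_{ej}(\rho)=\sum_{i\in\mathcal E_e}\bar x_{ei}P^e_{ij}, \tag{4}
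$$
where $h_e=1-\exp(-\rho_e)$ for real links and $h_e=1$ for virtual links.

Thus the portion $\bar x_{ei}$ of the capacity of $e$ has a default use $i$. At large densities, it is diverted only to an alternative far less congested than $i$. The network and the inflows enter only through the constants $\bar x_{ei}$ and $k(i)$, which are computed once.

### B. Networks forcing the lower bounds

Choose integers $L,q\ge2$ and $D\ge4$, numbers $\delta,\eta\in(0,1)$, and capacities $1=c_1<\dots<c_L$ such that
$$
\eta\le\frac{\delta}{4L},\qquad \eta q^{D-4}\ge c_L,\qquad \binom D3\ge L. \tag{5}
$$
Let $\mathcal Y=\{1,\dots,q\}^D$, and fix distinct three-element subsets $S_1,\dots,S_{L-1}$ of $\{1,\dots,D\}$. For $y\in\mathcal Y$, let $\pi_\ell(y)$ be $y$ with the coordinates in $S_\ell$ deleted. The network has an origin $o$ with inflow $\eta$, a destination $d$, and the following links.

- For each $y\in\mathcal Y$, a path of *main links* $a_{1,y},\dots,a_{L,y}$, of capacities $c_1,\dots,c_L$, leads from $o$ to a common node $v$. These paths have disjoint interiors.
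- A *final link* of capacity $c_L$ leads from $v$ to $d$.
- For $\ell<L$, a *side link* $s_{\ell,y}$ of capacity $\eta$ leads from the head of $a_{\ell,y}$ to a node labeled $(\ell,\pi_\ell(y))$. Each labeled node has one *exit link* to $d$, of capacity $\eta$.
- One or more *bypass links* of capacity $1$ lead from $o$ to $d$.

This network is acyclic. It satisfies Assumption 1, since a bypass link leaves every cut containing $o$.

Put $c_0=0$, choose loads $0<\mu_\ell\le c_\ell-c_{\ell-1}$ for $1\le\ell\le L$, and define
$$
u_\ell=\frac{\mu_\ell}{c_\ell-c_{\ell-1}},\qquad \Delta_\ell=\frac{\mu_\ell}{c_\ell}-(L+2)\delta,\qquad t_\ell=\sum_{i=\ell}^L\Delta_i,\qquad \Theta=\min\Big\{\frac{\delta}{2\eta},\frac{\delta q}{12L^2}\Big\},
$$
with $t_{L+1}=0$.

**Proposition 2.** *If (5) holds and all $\Delta_\ell\ge0$, then every monotone distributed routing policy on this network satisfies $R(f)\ge\min\{\Theta,t_1\}$ and, for all $p>0$,*
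$$
R_p(f)\ge\min\left\{\frac{\delta\,\Theta^p}{12c_L},\ (p+1)\frac{\sum_{\ell=1}^L c_\ell\Delta_\ell t_{\ell+1}^p}{\sum_{\ell=1}^L\mu_\ell u_\ell^p}\right\}. \tag{6}
$$

## V. Proofs

We first justify the construction of the policy and derive two estimates on its trajectories. These give Theorem 1. We then turn to the lower bounds.

### A. Proof of Proposition 1

By the max-flow min-cut theorem, some static flow carries the inflows to the destinations within the capacities. Splitting it proportionally at each node gives an allocation with $w=0$. Hence the allocations with $w\ge0$ form a nonempty compact set. Let $\bar x$ maximize $\sum_{j=1}^m(m+1-j)w_j$ on this set, and write $\bar w=w(\bar x)$.

For $i\in\mathcal E$ and $j\in\mathcal E\cup\{0\}$, draw an arc from $i$ to $j$ if some $e$ has $\bar x_{ei}>0$ and $j\in\mathcal E_e$. Along such an arc, a small amount can be moved from $\bar x_{ei}$ to $\bar x_{ej}$. Moving the same amount along every arc of a simple path from $i$ to $j$ raises $w_i$ by that amount. If $j\ne0$, it lowers $w_j$ by the same amount, and no other entry of $w$ changes. By optimality, no path from $i\le k$ reaches $0$, or reaches a link $j>k$ with $\bar w_j>0$.

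Let $\mathcal K_k$ be the set reachable from $\{1,\dots,k\}$, including these links. Then $\mathcal K_k\subseteq\mathcal E$, the sets are nested, and (ii) holds. By (ii), equality holds in (3) for $\bar x$ and $\mathcal K_k$. Also, (3) and $\bar w\ge0$ give $\bar w_j\le r_j$. Therefore
$$
g(\mathcal K_k)=\bar w(\mathcal K_k)=\sum_{j\le k}\bar w_j\le kr_k .\qquad\blacksquare
$$

### B. Properties of the policy

**Lemma 1.** *Equation (4) defines a strongly monotone distributed routing policy. Along its trajectories, $x(\rho)$ is an allocation and*
$$
\dot\rho_j\le-w_j(x(\rho))+C_j\exp(-\rho_j). \tag{7}
$$

*Proof.* The rows of $P^e$ sum to one, so $x(\rho)$ is an allocation, and the conditions on $f_e^{\rm out}$ follow. Since $0<\psi_i'\le1$ for $i\in\mathcal E$, all the functions are Lipschitz.

If some local density is finite, the denominators in $P^e$ are positive, and $P^e_{ij}=0$ whenever $\rho_j=\infty$. This gives the required behavior at infinity.

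Each $P^e_{ij}$ has a positive derivative in the density of every real link in $\mathcal E_e\setminus\{j\}$. Together with $f_e^{\rm out}=h_e(C_e-x_{ee})$ for real $e$, this makes (1) strict at positive densities. Finally,
$$
\dot\rho_j=\sum_{e\ne j}h_ex_{ej}-h_j(C_j-x_{jj}),
$$
which implies (7). $\blacksquare$

Put $N=\|\rho^\circ\|$ and $H=2(1+\ln m)/r_1$. Until the end of Sec. V-C, asymptotic notation refers to $N\to\infty$ on the fixed network, uniformly in $\rho^\circ$ and in $t\in[0,HN]$. On this interval all densities are $O(N)$. We will use
$$
z^{\alpha_{k(i)}}-1\le\psi_i(z)\le\min\{z,z^{\alpha_{k(i)}}\},\qquad z\ge0. \tag{8}
$$

The first estimate says that no link accumulates an appreciable new backlog.

**Lemma 2.** *For $0\le s\le t\le HN$ and $j\in\mathcal E$, one has $\rho_j(t)\le\rho_j(s)+o(N)$.*

*Proof.* Suppose $\rho_j\ge N^{2/3}$. For $i\ne j$, (8) gives
$$
P^e_{ij}\le\gamma_{ij}/\gamma_{ii}\le\exp\big(O(N^{1/2})-N^{2/3}\big)=o(1).
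$$
Thus $x_{ej}(\rho)\le\bar x_{ej}+o(1)$, and (7) yields $\dot\rho_j\le-\bar w_j+o(1)\le o(1)$. It follows that $\rho_j(t)\le\max\{\rho_j(s),N^{2/3}\}+o(N)$. $\blacksquare$

The second estimate says that the congested part of each $\mathcal K_k$ lies in a set that drains at almost its full capacity. Fix $k$, put $\theta_n=N^{(\alpha_k/2)^n}$ for $1\le n\le m+1$, and define
$$
V_k(t)=\max_{\mathcal A\subseteq\mathcal K_k}\Big\{\sum_{j\in\mathcal A}\rho_j(t)-\sum_{n=1}^{|\mathcal A|}\theta_n\Big\}. \tag{9}
$$
This function is nonnegative and Lipschitz. It is at most the total density on $\mathcal K_k$, and differs from it by $o(N)$.

**Lemma 3.** *For almost every $t\in[0,HN]$, every maximizer $\mathcal A$ in (9) contains all $j\in\mathcal K_k$ with $\rho_j(t)>\theta_1$, and satisfies*
$$
\dot V_k(t)\le-(1-o(1))\,g(\mathcal A),\qquad V_k(t)\le\rho^\circ(\mathcal A)+o(N). \tag{10}
$$

*Proof.* Let $n=|\mathcal A|$. Comparing $\mathcal A$ with the sets obtained by removing or adding one link gives
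$$
\rho_j\ge\theta_n\quad(j\in\mathcal A),\qquad \rho_l\le\theta_{n+1}\quad(l\in\mathcal K_k\setminus\mathcal A).
$$
This proves the first assertion. The second inequality in (10) follows from Lemma 2.

Let $t>0$ be a point of differentiability of $V_k$. The difference between $V_k$ and the expression for $\mathcal A$ in (9) has a minimum at $t$, so $\dot V_k=\sum_{j\in\mathcal A}\dot\rho_j$. If $\mathcal A$ is empty, we are done. Otherwise, (7) and (3) give
$$
\dot V_k\le-g(\mathcal A)+\sum_{e:\,\mathcal E_e\not\subseteq\mathcal A}\ \sum_{j\in\mathcal A\cap\mathcal E_e}\ \sum_{i\in\mathcal E_e}\bar x_{ei}P^e_{ij}+o(1).
$$
Since $g(\mathcal A)\ge r_1$, it suffices to show that $P^e_{ij}=o(1)$ in each term with $\bar x_{ei}>0$. Note that $\theta_n^{\alpha_k}=\theta_{n+1}^2$ and $\theta_{m+1}=N^{\alpha_{k+1}}$.

Suppose $i\in\mathcal K_k$. Then $\mathcal E_e\subseteq\mathcal K_k$ by Proposition 1(ii), so any $l\in\mathcal E_e\setminus\mathcal A$ has $\rho_l\le\theta_{n+1}$. Since $\alpha_{k(i)}\ge\alpha_k$, (8) gives
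$$
P^e_{ij}\le\gamma_{ij}/\gamma_{il}\le\exp\big(1-\theta_{n+1}^2+\theta_{n+1}\big)=o(1).
$$

Suppose $i\notin\mathcal K_k$. Then $i\ne j$, and either $i=0$ or $\alpha_{k(i)}\le\alpha_{k+1}$. In both cases $\psi_i(\rho_i)=O(\theta_{m+1})$, whereas $\rho_j\ge\theta_m\ge\theta_{m+1}^2$. Hence $P^e_{ij}\le\gamma_{ij}/\gamma_{ii}=o(1)$. $\blacksquare$

### C. Proof of Theorem 1

By (3), every control satisfies
$$
\|\rho(t)\|\ge M(t):=\max_{\mathcal K\subseteq\mathcal E}\{\rho^\circ(\mathcal K)-t\,g(\mathcal K)\}.
$$
Consequently,
$$
T^*\ge T:=\max_{\mathcal K\ne\emptyset}\frac{\rho^\circ(\mathcal K)}{g(\mathcal K)},\qquad J_p^*\ge\int_0^\infty pt^{p-1}M(t)\,dt. \tag{11}
$$
Here $N/g(\mathcal E)\le T\le N/r_1$. Since $M(t)\ge(N-tg(\mathcal E))^+$, the integral is at least a positive constant times $N^{p+1}$.

*Recovery time.* Fix $k$ and let $\mathcal A$ be a maximizer in (9). By (10) and (11), $V_k\le(1+o(1))Tg(\mathcal A)$; if $\mathcal A$ is empty, both sides vanish. Moreover, if $\rho_k>\theta_1$, then $k\in\mathcal A$ and $g(\mathcal A)\ge r_k$. Thus there is $T'=(1+o(1))T$, the same for all $k$, such that almost everywhere on $[0,HN]$
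$$
\dot V_k\le-\frac{V_k}{T'},\qquad\text{and}\qquad \dot V_k\le-\frac{r_kT}{T'}\ \text{ whenever }\rho_k>\theta_1 .
$$
Put $t^\sharp=(1+\ln m)T'$, which is at most $HN$ for large $N$.

Proposition 1(i) gives $V_k(0)\le Tg(\mathcal K_k)\le kr_kT$, so $V_k(T'\ln k)\le r_kT$. Suppose $\rho_k>\theta_1$ throughout $[T'\ln k,\,T'(1+\ln k)]$. Then $V_k\le0$ at the right endpoint, contradicting $V_k\ge\rho_k-\theta_1>0$. Hence $\rho_k\le\theta_1$ at some time no later than $t^\sharp$, and Lemma 2 gives $\rho_k(t^\sharp)=o(N)$. Summing over $k$,
$$
\|\rho(t^\sharp)\|=o(N).
$$

In particular, there is $b>0$ such that every initial mass $N\ge b$ is at least halved within time $HN$. Iterating gives $T_b(\rho)\le2H\|\rho\|$ for every state $\rho$. Applying this to $\rho(t^\sharp)$ yields
$$
T_b(\rho^\circ)\le t^\sharp+o(N)=(1+\ln m+o(1))\,T. \tag{12}
$$
By (11), $R(f)\le1+\ln m$.

*Delay.* Write $V=V_m$, so that $\|\rho(t)\|=V(t)+o(N)$. By (12), $T_b\le HN$ for large $N$. The definition of $M$ gives
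$$
\rho^\circ(\mathcal A)\le M\Big(\frac t{p+1}\Big)+\frac t{p+1}\,g(\mathcal A).
$$
Hence (10) implies, for almost every $t\le T_b$,
$$
V(t)\le M\Big(\frac t{p+1}\Big)-\frac t{p+1}\dot V(t)+o(N). \tag{13}
$$
Let $I=\int_0^{T_b}pt^{p-1}V\,dt$. Integration by parts and $V\ge0$ give $-\int_0^{T_b}t^p\dot V\,dt\le I$. Multiplying (13) by $pt^{p-1}$, integrating, and using (11), we obtain
$$
I\le(p+1)^pJ_p^*+\frac p{p+1}I+o(N^{p+1}).
$$
Therefore $J_{p,b}=I+o(N^{p+1})\le\big((p+1)^{p+1}+o(1)\big)J_p^*$. $\blacksquare$

### D. Proof of Proposition 2

Fix the policy, a level $b>0$, and a scale $N>2b/\delta$. Measure both time and density in units of $N$. This leaves flow rates and performance ratios unchanged, and recovery now requires $\|\rho\|<\delta/2$. For every such $N$, we exhibit an initial state of rescaled mass at least $\mu_1$ whose ratios $T_b/T^*$ and $J_{p,b}/J_p^*$ obey the claimed bounds. Letting $N\to\infty$ then proves the proposition. All comparison controls send the external inflow through a bypass link.

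For $\ell<L$, the flow from $a_{\ell,y}$ to $a_{\ell+1,y}$ depends on three densities. It is nondecreasing in those of $a_{\ell,y}$ and $s_{\ell,y}$, and nonincreasing in that of $a_{\ell+1,y}$. Call $a_{\ell,y}$ *eager* if this flow is at least $\delta c_\ell$ at the point
$$
\rho_{a_{\ell,y}}=\rho_{s_{\ell,y}}=2c_\ell,\qquad \rho_{a_{\ell+1,y}}=\delta c_\ell .
$$

An *$\ell$-block* is a subset of $\mathcal Y$ obtained by fixing the coordinates in $S_\ell$. It has $Q=q^{D-3}$ elements, and $\pi_\ell$ is injective on it. For $\ell'\ne\ell$, the map $\pi_{\ell'}$ deletes at least one free coordinate of the block, and so takes at most $Q/q$ values on it.

**Case 1: for some $\ell<L$, an $\ell$-block contains a set $\mathcal Z$ of at least $Q/L$ indices $y$ with $a_{\ell,y}$ eager.**

Put density $3c_\ell$ on $a_{\ell,y}$ and on $s_{\ell,y}$ for each $y\in\mathcal Z$, and zero elsewhere. These side links lead to distinct exit links. Using each of them at rate $\eta$ shows that
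$$
T^*\le\bar t:=6c_\ell/\eta,\qquad J_p^*\le\|\rho^\circ\|\,\bar t^{\,p}.
$$

Under the policy, the loaded links have density at least $2c_\ell$ throughout $[0,1]$, because their capacities are at most $c_\ell$. Each $a_{\ell+1,y}$ with $y\in\mathcal Z$ therefore receives mass at least $\delta c_\ell$ by time $1$. Indeed, either its density reaches $\delta c_\ell$, or eagerness and monotonicity keep its inflow at least $\delta c_\ell$ on the whole interval.

Consider these links together with all links downstream of them. Mass leaves this set only through the final link and through at most $(L-2)Q/q$ exit links. By (5), $c_L\le\eta Q/q$, so the total outflow of the set is at most
$$
L\eta Q/q\le L^2\eta|\mathcal Z|/q .
$$
For $1\le t\le\Theta\bar t$, it follows that
$$
\|\rho(t)\|\ge|\mathcal Z|\Big(\delta c_\ell-\frac{L^2\eta t}{q}\Big)\ge\frac{\delta c_\ell|\mathcal Z|}{2}=\frac{\delta}{12}\|\rho^\circ\|.
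$$
The final lower bound also holds for $t\le1$, and it is at least $\delta/2$. Hence $T_b\ge\Theta T^*$ and $J_{p,b}\ge(\delta\Theta^p/12)J_p^*$.

**Case 2: no such block exists.**

For each $\ell<L$, fewer than a fraction $1/L$ of the links $a_{\ell,y}$ are eager. Hence some path $y$ has no eager link. Drop $y$ from the notation, and put density $\mu_\ell$ on $a_\ell$ for each $\ell$, and zero elsewhere.

Consider the control that sends mass along this path and the final link, draining each $a_\ell$ at net rate $c_\ell-c_{\ell-1}$ until it empties at time $u_\ell\le1$. The outflow of $a_\ell$ is at most $\sum_{i\le\ell}(c_i-c_{i-1})=c_\ell$, so the control is feasible. Thus
$$
T^*\le1,\qquad J_p^*\le\frac1{p+1}\sum_\ell\mu_\ell u_\ell^p\le c_L. \tag{14}
$$

Under the policy, the set $\{a_1,\dots,a_\ell,s_\ell\}$ receives mass only from the origin. Its mass on $[0,L]$ is therefore at most $c_\ell+\eta L\le2c_\ell$. Since $a_\ell$ is not eager, monotonicity gives, for $\ell<L$ and $t\le L$,
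$$
\rho_{a_{\ell+1}}(t)\ge\delta c_\ell\quad\Longrightarrow\quad f_{a_\ell\to a_{\ell+1}}\le\delta c_\ell . \tag{15}
$$

Suppose first that some side link $s_\ell$ receives mass greater than $\delta$ during $[0,L]$. Then $\|\rho(t)\|\ge\delta-\eta t$ for $t\ge L$. Since the total mass grows at rate at most $\eta$, also $\|\rho(t)\|\ge\delta-2\eta L$ for $t\le L$. Hence $\|\rho(t)\|\ge\delta/2$ on $[0,\Theta]$. By (14), $T_b\ge\Theta T^*$ and $J_{p,b}\ge\frac{\delta\Theta^p}{2c_L}J_p^*$.

Suppose instead that every $s_\ell$ receives at most $\delta$ during $[0,L]$. Note that $t_1\le L$. We prove by downward induction on $\ell$ that, for $t\le L$,
$$
\rho_{a_\ell}(t)\ \ge\ \mu_\ell-\delta-L\delta c_\ell-c_\ell(t-t_{\ell+1})^+\ \ge\ \delta c_\ell+c_\ell\big(\Delta_\ell-(t-t_{\ell+1})^+\big). \tag{16}
$$
The second inequality follows from the definition of $\Delta_\ell$ and from $c_\ell\ge1$. For $\ell=L$, the first follows from the capacity constraint.

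If (16) holds for $\ell+1$, then $\rho_{a_{\ell+1}}\ge\delta c_{\ell+1}\ge\delta c_\ell$ until time $t_{\ell+1}$. By (15), $a_\ell$ forwards mass at most $L\delta c_\ell$ to $a_{\ell+1}$ up to that time. Afterwards it forwards at rate at most $c_\ell$, and it loses at most $\delta$ to $s_\ell$ in total. This proves (16) for $\ell$.

By (16), $\rho_{a_1}\ge\delta$ on $[0,t_1]$, and $\rho_{a_\ell}\ge c_\ell\Delta_\ell$ on $[0,t_{\ell+1}]$. Therefore
$$
T_b\ge t_1,\qquad J_{p,b}\ge\sum_\ell c_\ell\Delta_\ell t_{\ell+1}^p .
$$
Comparison with (14) completes the proof. $\blacksquare$

### E. Proof of Theorem 2

(i) For a large integer $n$, choose
$$
L=n^2,\quad c_\ell=\exp\Big(\frac{\ell-1}n\Big),\quad \mu_\ell=c_\ell-c_{\ell-1},\quad \delta=\frac1{L(L+2)},\quad \eta=\frac\delta{4L},\quad q=\frac{12L^3}\delta ,
$$
for $1\le\ell\le L$, keeping $c_0=0$. Let $D$ be the least integer with $\eta q^{D-4}\ge\exp(n)$. Since $q$ is polynomial in $n$ and $D\ge n/\ln q$, we have $\binom D3\ge L$ for large $n$. Thus (5) holds.

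Moreover, $\Theta=L$, $\Delta_1=1-1/L$, and $\Delta_\ell=1-\exp(-1/n)-1/L\ge0$ for $\ell\ge2$. Hence
$$
t_1=(n^2-1)\big(1-\exp(-1/n)\big)\ge n-1,
$$
and Proposition 2 gives $R(f)\ge n-1$.

With one bypass link, the number of links is at most
$$
3Lq^D\le3Lq^5\exp(n)/\eta\le n^{K_0}\exp(n)
$$
for an absolute constant $K_0$. Given a large $m$, take $n=\lfloor\ln m-K_0\ln\ln m\rfloor$. The network then has at most $m$ links, and additional bypass links bring the count to exactly $m$. This proves (i).

(ii) Put $\beta=p/(p+1)$. For $z>1$ and $1\le\ell\le L$, take $c_\ell=z^{\ell-1}$ and $\mu_\ell=c_\ell^\beta-c_{\ell-1}^\beta$, which is at most $c_\ell-c_{\ell-1}$. Write $\kappa=1-z^{-\beta}$. For $\ell\ge2$ we have $\mu_\ell=\kappa c_\ell^\beta$. Since $\beta+p(\beta-1)=0$, it follows that
$$
\mu_\ell u_\ell^p=\frac{\kappa^{p+1}}{(1-z^{-1})^{p}},\qquad
\lim_{\delta\downarrow0}c_\ell\Delta_\ell t_{\ell+1}^p=\kappa^{p+1}\Big(\sum_{i=1}^{L-\ell}z^{-i/(p+1)}\Big)^p .
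$$
The terms with $\ell=1$ are bounded as $L$ grows. Letting first $\delta\downarrow0$ and then $L\to\infty$, the second entry of the minimum in (6) therefore tends to
$$
(p+1)\left(\frac{1-z^{-1}}{z^{1/(p+1)}-1}\right)^p .
$$
As $z\downarrow1$, this tends to $(p+1)^{p+1}$.

We can thus fix $z$, $L$, and $\delta$ so that the second entry exceeds $\bar R$ and all $\Delta_\ell\ge0$. Next, take $\eta\le\delta/(4L)$ small enough and $q$ large enough that the first entry exceeds $\bar R$. Finally, take $D$ large enough for (5). Proposition 2 gives $R_p(f)\ge\bar R$. $\blacksquare$

## VI. Conclusion

With infinite buffers and constant strictly feasible inflows, monotone distributed routing loses nothing in throughput, but it pays a price in recovering from large backlogs. In the worst case, that price lies between $\ln m-O(\ln\ln m)$ and $1+\ln m$ for recovery time, and equals $4$ for total delay.

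The guarantees are asymptotic. The exponents in our policy are very small, so the estimates take effect only at very large backlogs, and useful bounds at moderate sizes remain to be found. The design also uses the inflow vector. The lower bounds rely on the feedback being monotone, memoryless, and limited to one hop. We do not know whether two-hop information, or non-monotone static feedback, permits a recovery ratio independent of $m$.

## References

[1] G. Como, E. Lovisari, and K. Savla, "Throughput optimality and overload behavior of dynamical flow networks under monotone distributed routing," *IEEE Trans. Control Netw. Syst.*, 2015. arXiv:1308.1993.

[2] B. Hajek and R. G. Ogier, "Optimal dynamic routing in communication networks with continuous traffic," *Networks*, 1984.

[3] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, 1992.

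[4] G. Como, "On resilient control of dynamical flow networks," *Annu. Rev. Control*, 2017. arXiv:1701.03614.

[5] S. Jafari and K. Savla, "A decentralized optimal feedback flow control approach for transport networks," arXiv:1805.11271.

[6] B. Ji, G. R. Gupta, and Y. Sang, "Node-based service-balanced scheduling for provably guaranteed throughput and evacuation time performance," *Proc. IEEE INFOCOM*, 2016. arXiv:1512.02328.

[7] B. Haeupler, S. Patel, A. Roeyskoe, C. Stein, and G. Zuzic, "Polylog-competitive deterministic local routing and scheduling," *Proc. STOC*, 2024. arXiv:2403.07410.

[8] M. T. Hajiaghayi, R. D. Kleinberg, T. Leighton, and H. Räcke, "Oblivious routing on node-capacitated and directed graphs," *Proc. SODA*, 2005.

[9] D. S. Johnson, "Approximation algorithms for combinatorial problems," *J. Comput. Syst. Sci.*, 1974.

[10] U. Feige, L. Lovász, and P. Tetali, "Approximating min sum set cover," *Algorithmica*, 2004.

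[11] D. Golovin, A. Gupta, A. Kumar, and K. Tangwongsan, "All-norms and all-$L_p$-norms approximation algorithms," *Proc. FSTTCS*, 2008.

[12] N. Bansal, J. Batra, M. Farhadi, and P. Tetali, "Improved approximations for min sum vertex cover and generalized min sum set cover," *Proc. SODA*, 2021. arXiv:2007.09172.

[13] N. Megiddo, "Optimal flows in networks with multiple sources and sinks," *Math. Program.*, 1974.

[14] S. Meyn, "Dynamic safety-stocks for asymptotic optimality in stochastic networks," *Queueing Syst.*, 2005.

[15] E. Anshelevich, D. Kempe, and J. Kleinberg, "Stability of load balancing algorithms in dynamic adversarial systems," *SIAM J. Comput.*, 2008.
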